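# A Short Proof of Blair's Bound for Random Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair bounded the expected number of simplex pivots for a random linear program with $m$ constraints and $n$ variables by a power of $\ln n$, for $m$ fixed. He assumed that the rows of the data are in independent, uniformly random orders and that no dominated column enters the basis. Under his assumptions we obtain both this theorem and his tail estimate from one inequality, proved by a short induction. For a method that starts at a feasible origin and does not cycle, the resulting bound is $(1+H_n^m)^m$, where $H_n$ is the $n$th harmonic number.

## 1. Introduction

In [1], Blair extends Smale's theorem [2] on the average speed of the simplex algorithm to a class of pivot rules and distributions. He reduces the problem to the study of the number $U$ of undominated columns of a random matrix. He then bounds the tail of $U$, using Stirling's formula, hypergeometric estimates and a nested family of sets of columns.

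The shortest alternative we know combines two published results. Bentley, Kung, Schkolnick and Thompson [3] bound the mean of $U$ by induction on the number of rows. A separate inequality of Devroye [4] passes from the mean to each fixed higher moment. Together these bound the expected number of pivots. Blair's tail estimate needs something more: either control of Devroye's constants as the order of the moment grows, or an argument such as that of Chang, Har-Peled and Raichel [5].

In this note we show that the induction for the mean can do all of this work. Applied to $k$ consecutive blocks of columns instead of one, it bounds the $k$th binomial moment of $U$, for every $k$ and with no extra constant. The pivot bound then follows from the binomial theorem, and the tail estimate from Markov's inequality. No result from the papers above is used in the proof.

## 2. Statement of the Problem

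Let $A$ be an $m$ by $n$ matrix, $m\ge1$, and let $b\le 0$. The program is

$$\max\{cx : Ax\ge b,\ x\ge 0\}. \tag{2.1}$$

Write $A'$ for the $(m+1)$ by $n$ matrix obtained by placing the row $c$ on top of $A$. Blair's assumption on the data is:

> **(2.2)** With probability one no row of $A'$ contains a tie, and the orderings of the $m+1$ rows are independent and uniformly distributed.

A column of a matrix is *dominated* if some other column is at least as large in every row. Let $U$ be the number of undominated columns of $A'$. The assumption on the algorithm is:

> **(2.3)** It starts from the basis of surplus variables, never repeats a basis, and never brings a dominated column of $A'$ into the basis.

The last clause is condition (3.2) of [1]; the first two are implicit in the way pivots are counted there. Let $P(n)$ be the expected number of pivots. Ties and general right-hand sides are treated in section 5.

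Fix $m$ and put $\gamma=(m+1)\ln(m+1)+1$. Theorems 3.1 and 3.2 of [1] assert that there are constants $C_1<e^{-m}$ and $C_2$ for which

$$\operatorname{prob}\{U>C_2(\ln n)^{\gamma}\}\le(\ln n)^{\gamma-1}C_1^{\ln n}\quad\text{for large } n, \tag{2.4}$$

$$\limsup_{n\to\infty}\ P(n)/(\ln n)^{m\gamma}\le C_2^m. \tag{2.5}$$

## 3. Idea of the Proof

Sort the columns so that $c$ decreases, as in this example with $m=2$:

$$A'=\left(\begin{array}{rrr|rr|r}
9&7&\mathbf{6}&4&\mathbf{2}&1\\
-3&-5&\mathbf{-1}&-6&\mathbf{-2}&-4\\
-4&-6&\mathbf{-7}&-2&\mathbf{-3}&-5
\end{array}\right).$$

Columns 3 and 5 are undominated, and we have cut the matrix just after each of them. Now erase the top row. Each of these two columns is still undominated within its own block, since it had the smallest top entry there. For a random matrix and given cuts, the blocks are independent and have one row fewer than $A'$. This allows an induction.

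Put $H_n=1+\frac12+\dots+\frac1n$, so that $1\le H_n\le1+\ln n$.

**Theorem 3.1:** *If $A'$ has $m+1\ge1$ rows and $n\ge1$ columns and satisfies (2.2), then for every integer $k\ge1$*

$$E\binom Uk\le H_n^{mk}.$$

The proof occupies section 4. Both of Blair's results follow from it.

**Theorem 3.2:** *Let $m\ge1$ and assume (2.2).*

*(a) For any algorithm satisfying (2.3), $\ P(n)\le(1+H_n^m)^m$.*

*(b) For $n\ge3$, $\ \operatorname{prob}\{U\ge(2e\ln n)^{m+1}\}\le n^{-(m+1)}$.*

**Proof:** (a) Each basis visited consists of $k$ undominated columns and $m-k$ of the $m$ surplus variables, for some $k$. No basis is visited twice, so

$$P(n)\le\sum_{k=0}^m\binom mk E\binom Uk\le\sum_{k=0}^m\binom mk H_n^{mk}=(1+H_n^m)^m.$$

(b) Let $t\ge1$ and let $k\ge1$ be an integer. If $U\ge tkH_n^m$, then $U\ge k$ and $\binom Uk\ge(U/k)^k\ge t^kH_n^{mk}$. By Markov's inequality,

$$\operatorname{prob}\{U\ge tkH_n^m\}\le t^{-k}.$$

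Take $t=e^{m+1}$ and $k=\lceil\ln n\rceil$. For $n\ge3$, both $k$ and $H_n$ are at most $2\ln n$. **QED**

Since $\ln x>1-1/x$ for $x>1$, we have $\gamma>m+1$. Thus (b) gives (2.4) with $C_1=e^{-(m+1)}$ and $C_2=(2e)^{m+1}$. Part (a) gives $P(n)=O((\ln n)^{m^2})$ for fixed $m$, so the limit in (2.5) is zero.

## 4. Sets of Undominated Columns in a Random Matrix

For $k=1$ the argument below is the classical one for the mean [3]. Testing different columns against disjoint parts of the sample is an idea we associate with Devroye's inequality [4], which compares the $p$th moment with the mean for a sample of about $n/p$ points. Here the parts are determined by the columns being tested, and we sum over their lengths as in Khas'minskii's lemma on additive functionals [6]. This is what lets a single induction handle every $k$.

**Proof of Theorem 3.1:** We use induction on $m$, for all $n$ and $k$ together. If $m=0$, then $U=1$ and the claim holds.

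Let $m\ge1$. Since $U$ depends only on the orderings of the rows, we may take the entries of $A'$ to be independent and uniform on $[0,1]$. Sort the columns so that $c$ decreases. The sorting depends only on $c$, so the entries of $A$ remain independent and uniform.

A fixed block of $g$ columns of $A$ has $m$ rows. By the induction hypothesis with $k=1$, the expected number of columns undominated within the block is at most $H_g^{m-1}\le H_n^{m-1}$. By symmetry, its last column is undominated within the block with probability at most $H_n^{m-1}/g$.

Now fix $0=j_0<j_1<\dots<j_k\le n$, and let the $i$th block consist of columns $j_{i-1}+1,\dots,j_i$ of $A$. If column $j_i$ of $A'$ is undominated, then the last column of the $i$th block is undominated within that block, because the earlier columns have larger entries in $c$. The blocks are disjoint, hence independent. So columns $j_1,\dots,j_k$ of $A'$ are all undominated with probability at most $\prod_{i=1}^k H_n^{m-1}/(j_i-j_{i-1})$. The gaps $j_i-j_{i-1}$ lie in $\{1,\dots,n\}$ and determine the $j_i$. Therefore

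$$E\binom Uk\le\sum_{j_1<\dots<j_k}\ \prod_{i=1}^k\frac{H_n^{m-1}}{j_i-j_{i-1}}\le\left(\sum_{g=1}^n\frac{H_n^{m-1}}{g}\right)^{k}=H_n^{mk}.\qquad\textbf{QED}$$

## 5. Concluding Remarks

Blair conjectured that his analysis could be improved to give Smale's exponent $m^2+m$. Theorem 3.2(a) gives $m^2$. This order of growth also follows from [3] and [4], and the threshold in Theorem 3.2(b) can be lowered to $O((\ln n)^m)$ by the longer argument of [5]. What we offer is the proof, with its explicit bounds, rather than a new order of growth.

Counting all $m$-sets of surplus variables and undominated columns cannot give a smaller exponent. Indeed, $EU\sim(\ln n)^m/m!$ under (2.2) for fixed $m$ [7], and $E\binom{U+m}{m}\ge(EU)^m/m!$ by Jensen's inequality. We do not claim that any pivot rule takes this many steps.

The results extend to data with ties, as in condition (2.2)′ of [1]. Suppose only that the distribution of the order pattern of $A'$, ties included, is unchanged when a fixed permutation is applied to any one row. As in [1], among identical columns the leftmost dominates the others but is not dominated by them. Thus $U$ is the number of distinct maximal vectors among the columns.

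Replace each row by its ranks, breaking ties independently and uniformly at random, and call the result $B$. The distribution of $B$ has the same invariance, so $B$ satisfies (2.2). For each maximal vector $v$ of $A'$, choose a copy of $v$ that is not dominated in $B$ by another copy. Any column dominating it in $B$ would be $\ge v$ in $A'$, and so would be another copy. The chosen column is therefore undominated in $B$. Hence $U$ is at most the number of undominated columns of $B$, and Theorems 3.1 and 3.2 hold unchanged.

Next let $b$ be arbitrary, possibly random, and consider a two-phase method that starts from a basis of surplus variables and at most $m$ artificial variables. Suppose that neither phase repeats a basis or brings in a dominated column of $A'$. The count in Theorem 3.2(a), with $2m$ auxiliary variables, gives

$$P(n)\le2\sum_{k=0}^m\binom{2m}{m-k}H_n^{mk}\le2\cdot4^mH_n^{m^2}.$$

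Degeneracy plays no part in either count, provided the rule used to prevent cycling keeps dominated columns out of the basis.

Finally, bounds independent of $n$ are known for particular algorithms in other models. See Megiddo [8] for the self-dual method with spherically symmetric data, and Adler, Karp and Shamir [9] for constraint-by-constraint methods with sign-invariant data. These results do not cover all the distributions and rules allowed by (2.2) and (2.3).
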